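# THE PRICE OF PRESMOOTHING IN NONPARAMETRIC STATISTICAL INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let a regression function $f$ of $d$ variables lie in an ellipsoid of smoothness $p>d/2$ with respect to a bounded basis. The design is assumed regular, the errors subgaussian and the Kullback–Leibler information at most quadratic. The method of presmoothing computes one estimator $\hat f_n$ and reports $T(\hat f_n)$ for every linear operator $T$ in a given family. We treat families whose losses are stable under restriction to dyadic frequency bands, which for the trigonometric basis include all translation invariant families. It is shown that an estimator which keeps the smoothness of $f$ and attains all the optimal rates, both up to logarithmic factors, exists if and only if one covering number in each band is small. For the family of all linear operators and all norms, the factor lost by the best single estimator has exact order $n^{d/(8p+2d)}$. Applications are given to deconvolution and to the estimation of integrals.

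## 1. Introduction

Let $f(x)=E(Y\mid X=x)$ belong to a class $\mathcal F$, and let $T$ be a known linear operator. In a statistical inverse problem, $T(f)$ is to be recovered from $n$ independent copies of $(X,Y)$. Koo (1993) solved such problems by the *method of presmoothing*, in which one estimates $f$ first and applies $T$ afterward. He proved that a least squares series estimator $\hat f_n$ yields the optimal $L_2$ rate $n^{-(p-q)/(2p+d)}$ for his diagonal operators of order $q$. This estimator does not depend on $T$, so a single smoothing of the data serves a whole family of problems.

The purpose of this paper is to find out which families can be served in this way. Three examples will be kept in view.

**Example 1 (Operators of finite order).** The family consists of diagonal operators of orders $0\le q\le p$, and the error is measured in $L_2$.

**Example 2 (Deconvolution).** The filter is arbitrary, so that $T$ is any Fourier multiplier. The error is measured in $L_2$ or in $L_s$, for a fixed $s\ge2$.

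**Example 3 (Integrals).** Here $T(f)=\int gf$, where $g$ runs through a class $\mathcal G$.

Stone (1982) obtained the optimal rates for derivatives. Bickel and Ritov (2003) asked which functionals can be plugged into an optimal estimator of $f$. They showed that all bounded $g$ are too many, while indicators of quadrants are not. Sufficient conditions of Donsker type were given for particular estimators by Nickl (2007) and by Giné and Nickl (2008). A regularization estimator serves all linear functionals at once [Li (1982)], but it must undersmooth. Related conflicts were studied by Cai, Low and Zhao (2007) for global and local risks, and by Derumigny and Schmidt-Hieber (2023) for bias and variance. When $f$ itself is estimated, the optimal rate is determined by metric entropy [Birgé (1983), Neykov (2023)]. We know of no necessary and sufficient condition of this kind for a family of inverse problems.

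We give such a condition, up to logarithmic factors, for estimators that keep the smoothness of $f$ and families that are stable under restriction to frequency bands. In the $j$th dyadic band the class has radius about $r_j=2^{-jp}$, and the sample carries at most about $nr_j^2$ units of information on it. The condition is that the linear functionals dominated by the losses can be described to accuracy $1/r_j$ with that much information.

Necessity is proved by Fano's lemma. Sufficiency is harder, because the condition concerns one scale of entropy while the error of an estimator involves all of them. We show that, for a symmetric convex set, one scale controls all coarser scales apart from a part of low dimension. That part is estimated linearly. The rest is estimated by minimum distance, as in the polyhedral estimates of Juditsky and Nemirovski (2020).

The results are stated in Section 2 and proved in Section 3. Three lemmas are proved in the Appendix.

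## 2. Main results

Let $F$ be a real Hilbert space of functions on a subset of $\mathbb R^d$, with norm $\|\cdot\|$ and orthonormal basis $\{\psi_\nu:\nu\in\mathbb Z^d\}$. Set
$$\|f\|_W^2=\sum_\nu(1+|\nu|^{2p})\langle f,\psi_\nu\rangle^2 .$$
Let $W$ be the space on which this norm is finite, and let $\mathcal F$ be its unit ball. In the *trigonometric case*, $F$ is the $L_2$ space of the torus $[0,1)^d$ and $\psi_\nu(x)=\cos2\pi\nu\cdot x+\sin2\pi\nu\cdot x$. The distribution of $X$ is fixed. Given $X=x$, the response has a distribution $P_{f,x}$ with mean $f(x)$. We write $\operatorname{rms}Z=(EZ^2)^{1/2}$.

A *problem* is a bounded linear operator $T$ from $W$ into a separable Banach space $G$, which may vary with $T$. Its minimax risk is
$$R_n(T)=\inf_{\hat T_n}\sup_{f\in\mathcal F}\operatorname{rms}\|\hat T_n-T(f)\|_G .$$
A *family* is a set $\mathcal T$ of problems, possibly depending on $n$, with $R_n(T)\le1$ for all $T\in\mathcal T$. In other words, each operator has been divided by its minimax risk or by some larger target.

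The *price* of a $W$-valued estimator $\hat f_n$ is
$$\sup_{T\in\mathcal T}\ \sup_{f\in\mathcal F}\ \operatorname{rms}\|T(\hat f_n)-T(f)\|_G ,$$
and its *roughness* is $\sup_{f\in\mathcal F}\operatorname{rms}\|\hat f_n\|_W$. Let $\pi_n$ be the infimum of the price over all estimators, and let $\pi_n(L)$ be the infimum over those of roughness at most $L$. Bounded roughness is the same as optimality for the identity operator of $W$, which is the case $q=p$ of Example 1.

Let $F_0$ be spanned by $\psi_0$. For $j\ge1$, let the band $F_j$ be spanned by the $\psi_\nu$ with $2^{j-1}\le\max_i|\nu_i|<2^j$. Denote the projection onto $F_j$ by $\Delta_j$, and set
$$J_j=\dim F_j,\qquad r_j=2^{-jp},\qquad k_j=nr_j^2,\qquad j_n=\max\{j:k_j\ge1\}.$$
The family determines a seminorm and a symmetric convex set in each band:
$$\|f\|_{\mathcal T}=\sup_{T\in\mathcal T}\|T(f)\|_G,\qquad U_j=\{u\in F_j:\langle u,f\rangle\le\|f\|_{\mathcal T}\text{ for all }f\in F_j\}.$$
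Let $e(U,D)$ be the infimum of the $\epsilon$ such that $U$ is covered by at most $\exp D$ balls of radius $\epsilon$ in $F$. For $L\ge1$ define
$$\varepsilon_n(L)=\max_{j\le j_n}r_j\,e(U_j,L^2k_j),\qquad \lambda_n=\inf\{L\ge1:\varepsilon_n(L)\le L\}.$$

Throughout the paper $p>d/2$, $n\ge3$ and the next four conditions are in force.

**Condition 1.** The Kullback–Leibler information satisfies $K(P_{f,x},P_{g,x})\le C_1|f(x)-g(x)|^2$ for $f,g\in\mathcal F$.

**Condition 2.** $E[\exp\{t(Y-f(X))\}\mid X]\le\exp(C_2t^2)$ for $t\in\mathbb R$ and $f\in\mathcal F$.

**Condition 3.** $C_3\|f\|^2\le Ef(X)^2\le C_4\|f\|^2$ for $f\in F$, where $C_3>0$.

**Condition 4.** $|\psi_\nu|\le C_5$ for all $\nu$.

Conditions 1, 3 and 4 are those of Koo (1993), and Condition 2 strengthens his bound on the variance. All four hold in the trigonometric case with normal errors, if the error variance and the density of $X$ are bounded away from zero and infinity. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $L$ or $\mathcal T$.

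One more condition is used only where it is stated.

**Condition 5.** There is a number $A_n\ge1$ such that $\|\Delta_jf\|_{\mathcal T}\le A_n\|f\|_{\mathcal T}$ for $f\in W$ and $j\le j_n$.

In the trigonometric case, $\Delta_j$ is convolution with a kernel of $L_1$ norm at most $C(1+j)^d$. Hence Condition 5 holds with $A_n=C(\log n)^d$ whenever $\|\cdot\|_{\mathcal T}$ is translation invariant.

**Theorem 1.** *Let $\mathcal T$ be a family and $L\ge1$.*

(a) *If Condition 5 holds, then*
$$\varepsilon_n\big(CL\sqrt{\log n}\big)\le CA_n\{1+\pi_n(L)\}.$$

(b) *Whether or not Condition 5 holds,*
$$\pi_n(CL\log n)\le CL(\log n)^{5/2}\{1+\varepsilon_n(L)\}.$$

Call a sequence *logarithmic* if it is $O((\log n)^a)$ for some $a$.

**Corollary 1.** *Suppose that Condition 5 holds with logarithmic $A_n$. Then there are estimators with logarithmic price and logarithmic roughness if and only if $\lambda_n$ is logarithmic. If in addition $\mathcal T$ contains the identity operator of $W$, then*
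$$\frac{c\lambda_n}{A_n+\sqrt{\log n}}\le1+\pi_n\le C\lambda_n^2(\log n)^{5/2}. \tag{2.1}$$

In Example 1, $U_j$ lies in a ball of radius $C\max(2^j,n^{1/(2p+d)})^p$, and comparison of volumes shows that $\lambda_n$ is bounded.

When $\lambda_n$ grows as a power of $n$, (2.1) shows that the price does also, but it locates the exponent only within a factor of two. The next two theorems give the exponent for the largest family and for Example 2. Neither restricts the roughness.

**Theorem 2.** *Let $\mathcal T$ consist of all problems with $R_n(T)\le1$. Then, as $n\to\infty$,*
$$\pi_n\asymp n^{d/(8p+2d)} .$$
*This order is attained by least squares on a number of basis functions of order $n^{2d/(4p+d)}$. The lower bound still holds if $\exp(n^{d/(4p+d)})$ estimators are allowed, and the one used for $T$ is selected by any rule depending on $T$ and the sample.*

In particular, choosing the number of basis functions for each operator, with or without the data, does not reduce the order of the loss.

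**Theorem 3.** *In the trigonometric case, fix $2\le s\le\infty$. Let $\mathcal T$ consist of all Fourier multipliers, taken as operators into $L_2$ or into $L_s$, with $R_n(T)\le1$. Then, up to logarithmic factors, $1+\pi_n$ is of order $n^{a(s)}$, where*
$$a(s)=\frac{d(s-2)}{8p(s-1)+2ds},\qquad a(\infty)=\frac d{8p+2d}.$$

Here $L_\infty$ means the continuous functions with the supremum norm. Thus one estimator solves all deconvolution problems in $L_2$, up to logarithmic factors. None solves them in both $L_2$ and $L_s$ when $s>2$.

For a subset $V$ of a finite-dimensional subspace of $F$, write $w(V)=E\sup_{v\in V}|\langle v,Z\rangle|$, where $Z$ is standard normal in that subspace.

**Corollary 2.** *In the trigonometric case, let $\mathcal G$ be a bounded, translation invariant subset of $F$ that does not depend on $n$. The following are equivalent.*

(a) *There are estimators of logarithmic roughness for which $\sqrt n\,\sup_f\sup_{g\in\mathcal G}\operatorname{rms}\langle g,\hat f_n-f\rangle$ is logarithmic.*

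(b) *There are estimators of logarithmic roughness for which $\sqrt n\,\sup_f\operatorname{rms}\sup_{g\in\mathcal G}|\langle g,\hat f_n-f\rangle|$ is logarithmic.*

(c) *$w(\Delta_j\mathcal G)=O(j^a)$ for some $a$.*

So for smooth estimators, and up to logarithmic factors, a condition of Donsker type is necessary even if accuracy is required for only one $g$ at a time. The condition does not involve $p$.

A Sobolev ball of order $t\ge0$ satisfies (c) exactly when $t\ge d/2$. Indicators of convex subsets of the cube, with their translates, satisfy it exactly when $d\le3$. Indeed, for $d\ge2$ their $L_2$ entropy is of order $\epsilon^{-(d-1)}$ [Dudley (1974), Bronshtein (1976)], and the bands up to $j$ approximate them within $C2^{-j/2}$. The assertion then follows from the inequalities of Dudley and Sudakov.

## 3. Proofs

We begin with some elementary facts. On $F_j$ we have $\|f\|_W\asymp\|f\|/r_j$. If $f$ is drawn at random from $\mathcal F$ and $S$ is a sample under $f$, then Conditions 1 and 3 bound the mutual information:
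$$I(f;S)\le E\,K(P^n_f,P^n_0)\le Cn\,E\|f\|^2. \tag{3.1}$$
If $E\exp\langle v,\zeta\rangle\le\exp(\tau^2\|v\|^2/2)$ for all $v$, the variational formula for Kullback–Leibler information gives, for any $S$,
$$E\|E(\zeta\mid S)\|^2\le2\tau^2I(\zeta;S). \tag{3.2}$$
Le Cam's two-point bound, applied to $0$ and $cf/(\sqrt n\|f\|+\|f\|_W)$, together with $R_n(T)\le1$, gives
$$\|f\|_{\mathcal T}\le C(\sqrt n\,\|f\|+\|f\|_W),\qquad f\in W. \tag{3.3}$$
Hence $\|f\|_{\mathcal T}\le C\sqrt n\|f\|$ on $F_0+\dots+F_{j_n}$, and $U_j$ has radius at most $C\sqrt n$ for $j\le j_n$.

### Lower bound

**Lemma 3.1.** *Let $j\le j_n$ and let $\hat f_n$ have roughness at most $L$. Suppose that $|\langle u,E_f\hat f_n-f\rangle|\le\delta$ for $u\in U_j$ and $f\in\mathcal F$, where $\delta>0$. If $\eta\ge C\delta/r_j$, then every $\eta/2$-separated subset of $\{u\in U_j:\|u\|\le\eta\}$ has at most $\exp(CL^2k_j)$ elements.*

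**Proof.** Let $u$ be uniformly distributed on such a subset. We recover $u$ from a sequence of samples, each aimed at what is still unknown.

Let $S_0$ be trivial. Given $S_i$, set
$$v_i=u-E(u\mid S_i)\in2U_j,\qquad f_i=cr_jv_i/\|v_i\|\in\mathcal F,$$
with $f_i=0$ if $v_i=0$. Draw a new sample under $f_i$, compute from it the estimate $\hat f^{(i)}$, and adjoin the sample to $S_i$ to form $S_{i+1}$. By (3.1) and the chain rule, $I(u;S_i)\le Cik_j$.

Since $\hat f^{(i)}$ is determined by $S_{i+1}$, we have $E\langle v_{i+1},\hat f^{(i)}\rangle=0$. The bounds on bias and roughness therefore give
$$cr_jE\|v_i\|-2\delta\le E\langle v_i,\hat f^{(i)}\rangle=E\langle v_i-v_{i+1},\Delta_j\hat f^{(i)}\rangle\le CLr_j\operatorname{rms}\|v_i-v_{i+1}\|.$$
The differences $v_i-v_{i+1}$ are martingale increments, so their mean squares sum to at most $\eta^2$. For every $K$ there is thus an $i<K$ with
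$$E\|v_i\|\le CL\eta K^{-1/2}+C\delta/r_j .$$
This is at most $\eta/8$ when $K$ is a large multiple of $L^2$ and the constant in the hypothesis on $\eta$ is large. The point of the subset nearest to $E(u\mid S_i)$ then equals $u$ with probability at least $1/2$. By Fano's lemma, the logarithm of the cardinality is at most $2\{I(u;S_i)+\log2\}\le CL^2k_j$. ∎

To prove Theorem 1(a), take an estimator with roughness at most $L$ and price at most $1+\pi_n(L)$. By Jensen's inequality, $\|E_f\hat f_n-f\|_{\mathcal T}\le1+\pi_n(L)$. By Condition 5, the lemma applies with $\delta=A_n\{1+\pi_n(L)\}$.

For $u_0\in U_j$, the map $u\mapsto(u-u_0)/2$ sends $U_j$ into itself. Hence, for $\eta\ge C\delta/r_j$, the part of $U_j$ within distance $\eta$ of $u_0$ is covered by $\exp(CL^2k_j)$ balls of radius $\eta/2$ centered in $U_j$. At most $C\log n$ halvings lead from the radius $C\sqrt n$ to $C\delta/r_j$. Therefore $r_je(U_j,CL^2k_j\log n)\le C\delta$, which is (a). ∎

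### Achievability

Call a random vector $\xi$ a *noise* if
$$E\exp\langle v,\xi\rangle\le\exp(C\|v\|^2/n)\quad\text{for all }v .$$
For any noise and any bounded set $V$, Talagrand's comparison theorem [Vershynin (2018), Section 8.6] gives
$$\operatorname{rms}\sup_{v\in V}|\langle v,\xi\rangle|\le Cw(V)/\sqrt n. \tag{3.4}$$
Write $\Pi_m=\Delta_0+\dots+\Delta_m$.

**Lemma 3.2.** *For $m\le j_n$ there is an event $\Omega$, determined by the design, with $P(\Omega^c)\le Cn^{-3}$. On $\Omega$ the least squares estimator in the range of $\Pi_m$ equals $\Pi_mf+\beta+\xi$, where $\operatorname{rms}\|\beta\|\le Cr_m$ and $\xi$ is a noise.*

**Lemma 3.3.** *Let $j\le j_n$ and let $\xi$ be a noise in $F_j$. Let $Q$ be a symmetric operator on $F_j$ with $0\le Q\le I$ and $\operatorname{tr}Q\le t^2k_j$, where $t\ge2$. If $R_n(T)\le1$, then*
$$\operatorname{rms}\|T(Q\xi)\|_G\le Ct\,(1+\log k_j/\log t).$$

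**Lemma 3.4.** *Let $U\subset\mathbb R^J$ be symmetric and convex, of radius at most $R\epsilon$, and covered by $\exp D$ balls of radius $\epsilon$, where $R,D\ge1$. Set $\ell=\log(2+J+R)$. There are a symmetric matrix $Q$ and a finite set $V$ such that*
$$0\le Q\le I,\qquad\operatorname{tr}Q\le CD\ell,\qquad w(V)\le C\epsilon\sqrt D\,\ell^{3/2},$$
*and every point of $(I-Q)U$ is within $C\epsilon\ell^{3/2}$ of $V$.*

**Proofs.** See the Appendix.

Lemma 3.4 is close to results of Milman and Pisier (1987) and of Milman and Szarek (2000), and a version with other powers of the logarithm can presumably be assembled from theirs. We prove it directly.

All estimators built from Lemma 3.2 are set equal to zero off $\Omega$. By (3.3), this adds at most $C$ to the price.

Let $\tilde f$ be the least squares estimator with $m=j_n$, so that $\operatorname{rms}\|\beta\|\le C/\sqrt n$. A subscript $j$ will now denote the component in $F_j$. By (3.3), $\|f-\Pi_{j_n}f\|_{\mathcal T}\le C$ for $f\in\mathcal F$.

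For each $j\le j_n$, apply Lemma 3.4 to $U_j$ with
$$D=L^2k_j,\qquad\epsilon=\{1+\varepsilon_n(L)\}/r_j .$$
Then $\ell\le C\log n$. Let $Q_j$ and $V_j$ be the resulting matrix and set. Let $f_j^*$ minimize $\max_{v\in V_j}|\langle v,\tilde f_j-h\rangle|$ over $h\in\mathcal F\cap F_j$, and define
$$\hat f_n=\sum_{j\le j_n}\{Q_j\tilde f_j+(I-Q_j)f^*_j\}. \tag{3.5}$$

On $\Omega$ the error in the $j$th band is
$$Q_j\xi_j+Q_j\beta_j+(I-Q_j)(f_j^*-f_j).$$
By Lemma 3.3, the first term contributes at most $CL(\log n)^{3/2}$ to the price. By (3.3), the second contributes at most $C$.

For the third term, note that $\|h\|_{\mathcal T}=\max_{u\in U_j}\langle u,h\rangle$ on $F_j$ and that $\|f_j^*-f_j\|\le Cr_j$. By Lemma 3.4 and the choice of $f^*_j$,
$$\|(I-Q_j)(f_j^*-f_j)\|_{\mathcal T}\le2\max_{v\in V_j}|\langle v,\beta_j+\xi_j\rangle|+C\epsilon\ell^{3/2}r_j .$$
Now use (3.4), the inequality $\max_{v\in V_j}\|v\|\le Cw(V_j)$ and the identity $\sqrt{D/n}=Lr_j$. The right side has root mean square at most $CL(\log n)^{3/2}\{1+\varepsilon_n(L)\}$. Summing over the $j_n+1\le C\log n$ bands gives the price stated in Theorem 1(b).

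Finally, $E\|Q_j\xi_j\|^2\le C\operatorname{tr}Q_j/n\le CL^2r_j^2\log n$. Each band thus contributes at most $CL^2\log n$ to $E\|\hat f_n\|_W^2$, and the roughness is at most $CL\log n$. This completes the proof of Theorem 1. ∎

### Proof of Corollary 1

The function $\varepsilon_n$ is nonincreasing. So Theorem 1(a) gives
$$\lambda_n\le CL\sqrt{\log n}+CA_n\{1+\pi_n(L)\}.$$
Theorem 1(b) with $L=2\lambda_n$ gives $\pi_n(C\lambda_n\log n)\le C\lambda_n^2(\log n)^{5/2}$. These two inequalities prove the equivalence and the upper bound in (2.1). If $\mathcal T$ contains the identity, an estimator of price at most $\pi_n+1$ has roughness at most $\pi_n+2$. Taking $L=\pi_n+2$ gives the lower bound. ∎

### Proof of Theorem 2

Choose $m$ with $2^m\asymp n^{2/(4p+d)}$ and set $\kappa=n^{d/(8p+2d)}$. Then $k_m\asymp J_m/k_m\asymp\kappa^2$.

Consider the estimator of Lemma 3.2. By (3.3), the terms $f-\Pi_mf$ and $\beta$ contribute at most $C\sqrt{k_m}\le C\kappa$ to its price. For $j\le m$, apply Lemma 3.3 to $\xi_j$ with $Q=I$ and $t^2=\max(J_j/k_j,\kappa)$. The ratio $\log k_j/\log t$ is bounded, and $J_j/k_j$ grows geometrically in $j$. So $\xi$ contributes at most $C(\kappa+\sqrt\kappa\log n)\le C\kappa$.

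For the lower bound, let $u\in F_m$ have independent coordinates $\pm J_m^{-1/2}$, each sign with probability $1/2$. Define
$$T_u(f)=\big(c\sqrt n\langle u,f\rangle,\ f/2\big)\in\mathbb R\times W,$$
where the norm is the sum of the two norms. Estimating the components by $c\sqrt n\langle u,\tilde f\rangle$ and $0$ shows that $R_n(T_u)\le1$ for small $c$.

Suppose that the selected estimators have price $\pi$. Take $f=cr_mu$, and let $\hat f$ be the estimator selected for $T_u$. Let $S$ consist of the sample and the index of $\hat f$. By (3.1) and the bound on the number of estimators, $I(u;S)\le Ck_m$. Put $\delta=E|\langle u,\hat f-f\rangle|$. Then (3.2) gives
$$cr_m-\delta\le E\langle u,\hat f\rangle=E\langle E(u\mid S),\Delta_m\hat f\rangle\le C(1+\pi)\,r_m\sqrt{k_m/J_m}. \tag{3.6}$$
Since $\delta\le C\pi r_m/\sqrt{k_m}$, it follows that $1+\pi\ge c\kappa$. ∎

### Proof of Theorem 3

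Constants may now depend on $s$. Put $\alpha=1/2-1/s$ and choose $m\ge1$ with $\sqrt{J_m/k_m}\asymp k_m^\alpha$. Both sides are then of order $n^{a(s)}$.

*Lower bound.* Given signs with $\omega_{-\nu}=\omega_\nu$, let $T_\omega$ multiply $\psi_\nu$ by $\omega_\nu$ in the $m$th band and by zero elsewhere. To bound its minimax risk in $L_s$, choose $f^*\in\mathcal F\cap F_m$ minimizing $\|T_\omega(f^*-\tilde f)\|_\infty$.

The error $T_\omega(f^*-f)$ has $L_2$ norm at most $Cr_m$. Its supremum norm is at most $2\|T_\omega(\beta+\xi)\|_\infty$, which has root mean square at most $C(J_m\log n/n)^{1/2}$. Here we use that the supremum of a function in $F_m$ is at most twice its maximum on a grid of $CJ_m$ points. Interpolating between the two norms,
$$R_n(T_\omega)\le Cr_m^{2/s}(J_m\log n/n)^\alpha .$$

Let $u=J_m^{-1/2}\sum\omega_\nu\psi_\nu$, the sum being over the $m$th band. By Nikolskii's inequality,
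$$|\langle u,h\rangle|=J_m^{-1/2}|T_\omega(h)(0)|\le CJ_m^{-\alpha}\|T_\omega(h)\|_s .$$
The family contains the multiplier $(1+|\nu|^{2p})^{1/2}$ into $L_2$, so an estimator of price $\pi$ has roughness at most $1+\pi$. With $\omega$ uniformly distributed, (3.6) therefore holds again, now with $\delta\le C\pi r_m(\log n/k_m)^\alpha$. Hence $1+\pi\ge cn^{a(s)}(\log n)^{-\alpha}$.

*Upper bound.* Write $\|h\|_{\max}=\max_\nu|\langle h,\psi_\nu\rangle|$. We claim that, for $h\in F_j$ and $j\le j_n$,
$$\|h\|_{\mathcal T}\le Ck_j^\alpha(\log n)^{3/2}\big(\|h\|/r_j+\sqrt n\,\|h\|_{\max}\big). \tag{3.7}$$

We may suppose that the last factor is 1. Let $h_1,\dots,h_M$ be independent uniformly random translates of $h$, where $M=\lceil k_j\rceil$. The mean of $h_i\otimes h_i$ has operator norm at most $\|h\|^2_{\max}$. By the matrix Chernoff inequality [Tropp (2012)], the translates can be fixed so that
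$$\Big\|\sum_ih_i\otimes h_i\Big\|_{\rm op}\le C(M\|h\|_{\max}^2+\|h\|^2\log n)\le CM\log n/n .$$
With independent random signs, $\xi=(M\log n)^{-1/2}\sum_i\pm h_i$ is then a noise in a subspace of dimension at most $2k_j$. Lemma 3.3 gives $\operatorname{rms}\|T(\xi)\|_G\le C\log n$.

On the other hand, the $T(h_i)$ are translates of $T(h)$. Since $L_2$ and $L_s$ have cotype $s$,
$$\operatorname{rms}\Big\|\sum_i\pm T(h_i)\Big\|_G\ge cM^{1/s}\|T(h)\|_G;$$
for $s=\infty$ this is Jensen's inequality. This proves (3.7).

Now estimate $f_j$ by $\tilde f_j$ for $j\le m$. For $m<j\le j_n$, use the element of $\mathcal F\cap F_j$ nearest to $\tilde f_j$ in $\|\cdot\|_{\max}$. By Lemma 3.3 and (3.3), each band of the first kind contributes at most $Cn^{a(s)}\log n$. Since $\operatorname{rms}\|\beta_j+\xi_j\|_{\max}\le C\sqrt{\log n/n}$, (3.7) shows that each band of the second kind contributes at most $Cn^{a(s)}(\log n)^2$. ∎

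### Proof of Corollary 2

Clearly (b) implies (a).

Assume (c), and use (3.5) with $Q_j=0$ and with $V_j$ the closure of $\Delta_j\mathcal G$. The roughness is at most $(j_n+1)^{1/2}$. As before, the supremum in (b) has root mean square at most $Cn^{-1/2}\{1+\sum_{j\le j_n}w(\Delta_j\mathcal G)\}$. This gives (b).

Assume (a). The estimator $\tilde f$ shows that the functionals $c\sqrt n\langle g,\cdot\rangle$, $g\in\mathcal G$, form a family. It is translation invariant, and $U_j\supset c\sqrt n\,\Delta_j\mathcal G$. Apply Theorem 1(a) with the sample sizes $n=\lceil2^{i+2jp}\rceil$, $0\le i\le(j+1)d$. For these, $k_j\asymp2^i$ and $\log n\le Cj$. Hence, for some $b$ and all large $j$,
$$e(\Delta_j\mathcal G,\,2^ij^b)\le2^{-i/2}j^b,\qquad0\le i\le(j+1)d .$$
Chaining along these coverings, and using $J_j\le2^{(j+1)d}$ for the last remainder, gives $w(\Delta_j\mathcal G)\le Cj^{1+3b/2}$. ∎

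## APPENDIX

**Proof of Lemma 3.2.** The range of $\Pi_m$ has dimension $J\le Cn^{d/(2p)}$. Let $\Omega$ be the event that the empirical Gram matrix of its basis has all eigenvalues at least $C_3/2$. By Conditions 3 and 4 and the matrix Chernoff inequality [Tropp (2012)], $P(\Omega^c)\le J\exp(-cn/J)$. This is at most $Cn^{-3}$ because $p>d/2$.

On $\Omega$, let $\beta$ and $\xi$ be the least squares fits to $f-\Pi_mf$ and to the errors. Set both equal to zero off $\Omega$. Then
$$\|\beta\|^2\le Cn^{-1}\sum_i(f-\Pi_mf)(X_i)^2,$$
whose expectation is at most $Cr_m^2$. Condition 2, applied conditionally on the design, shows that $\xi$ is a noise. ∎

**Proof of Lemma 3.3.** Dividing $\xi$ by a constant, we may assume that $E\exp\langle v,\xi\rangle\le\exp(\|v\|^2/2n)$. Integrating over $v=\sqrt{n/2}\,QZ$, with $Z$ standard normal, gives $E\exp(n\|Q\xi\|^2/4)\le\exp(\operatorname{tr}Q)$. Hence
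$$E\big(\sqrt n\|Q\xi\|-2\sqrt{\operatorname{tr}Q}\big)_+^2\le4 .$$
Let $K$ be a large constant and $\zeta_0=Q\xi/(Kt)$. Then $E\|\zeta_0\|^2\le r_j^2$, and for $i=0$
$$E\exp\langle v,\zeta_i\rangle\le\exp\frac{\|v\|^2}{2nK^2t^2},\qquad E\big(\|\zeta_i\|-2r_j/K\big)_+^2\le\frac1n. \tag{A.1}$$

Given $\zeta_i$, let $f$ be its projection onto the ball of radius $2r_j/K$ in $F_j$. This ball lies in $\mathcal F$. Draw a sample $S$ under $f$ and set $\zeta_{i+1}=E(\zeta_i\mid S)$. By Jensen's inequality, $\zeta_{i+1}$ again satisfies (A.1). By (3.1) and (3.2), $E\|\zeta_{i+1}\|^2\le t^{-2}E\|\zeta_i\|^2$.

Let $\hat T$ be an estimator based on $S$ with risk at most 2. By (A.1) and (3.3), $\operatorname{rms}\|T(\zeta_i)-\hat T\|_G\le C$. Taking the conditional expectation given $S$ yields the same bound for $\zeta_{i+1}$. Thus $\operatorname{rms}\|T(\zeta_i-\zeta_{i+1})\|_G\le C$.

After $i=\lceil\log k_j/(2\log t)\rceil$ steps we have $E\|\zeta_i\|^2\le1/n$, so that $\operatorname{rms}\|T(\zeta_i)\|_G\le C$ by (3.3). The lemma follows by summation. ∎

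The proof of Lemma 3.4 needs two further lemmas. From now on $|\cdot|$ is the Euclidean norm, $Z,Z',Z_1,Z_2,\dots$ are independent standard normal vectors in $\mathbb R^J$, and $R$, $D$, $\ell$ are as in Lemma 3.4.

The first lemma says that the nonlinear part of a smoothed Lipschitz map is easy to estimate. Its device is to observe until a further observation changes little. This is borrowed from the pinning lemma; see El Alaoui and Montanari (2022).

**Lemma A.1.** *Let $g:\mathbb R^J\to\mathbb R^J$ be 2-Lipschitz, with Jacobian $g'$. Let $\sigma>0$, $H=Eg'(\sigma Z)$ and*
$$\Gamma(x)=Eg(x+\sigma Z)-Eg(\sigma Z)-Hx .$$
*Let $\zeta$ be independent of the $Z_i$, with $E|\zeta|^2\le a^2$ and $|\zeta|\le2Ra$, and set $Y_i=\zeta+\sigma Z_i$. Then*
$$E\big|\Gamma(\zeta)-E\{\Gamma(\zeta)\mid Y_1,\dots,Y_K\}\big|^2\le Ca^2\sqrt{\ell/K}.$$

**Proof.** By scaling, take $\sigma=1$. The map $g_0(y)=g(y)-Eg(Z)-Hy$ is 4-Lipschitz, with $Eg_0(Z)=0$ and $Eg_0'(Z)=0$. Also $\Gamma(x)=Eg_0(x+Z)$, so that $|\Gamma(x)|\le4|x|$.

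Write $\gamma=\Gamma(\zeta)$, and let $E_i$ denote expectation given $Y_1,\dots,Y_i$. Set
$$\gamma_i=E_i\gamma,\qquad\mu_i=E_i\zeta,\qquad B_i=E_i(\gamma\zeta^{\mathsf T})-\gamma_i\mu_i^{\mathsf T}.$$
The conditional mean of $g_0(Y_{i+1})$ given $\zeta,Y_1,\dots,Y_i$ is $\gamma$. Therefore
$$\begin{aligned}E|\gamma-\gamma_i|^2&=E\langle\gamma-\gamma_i,g_0(Y_{i+1})\rangle=E\langle\gamma_{i+1}-\gamma_i,g_0(Y_{i+1})\rangle\\&\le4a\operatorname{rms}|\gamma_{i+1}-\gamma_i|+E\langle\gamma_{i+1},g_0(Z_{i+1})\rangle .\end{aligned}$$

By Bayes' formula, $\gamma_{i+1}$ has Jacobian $B_{i+1}$ as a function of $Z_{i+1}$. The Gaussian covariance identity shows that the last term equals $E\operatorname{tr}\{B_{i+1}^{\mathsf T}\Lambda(Z_{i+1})\}$, where
$$\Lambda(z)=\int_0^1Eg_0'\big(tz+\sqrt{1-t^2}\,Z'\big)\,dt .$$
The matrix $\Lambda(Z_{i+1})$ has mean zero and operator norm at most 4, and it is independent of $B_i$. With $\|\cdot\|_1$ the trace norm, we obtain
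$$E|\gamma-\gamma_i|^2\le4a\operatorname{rms}|\gamma_{i+1}-\gamma_i|+4E\|B_{i+1}-B_i\|_1. \tag{A.2}$$

We now sum (A.2) over $i<K$. By orthogonality of martingale increments, the sums of $\operatorname{rms}|\gamma_{i+1}-\gamma_i|$ and of $\operatorname{rms}|\mu_{i+1}-\mu_i|$ are at most $4a\sqrt K$. So the first term of (A.2) and the increments of $\gamma_i\mu_i^{\mathsf T}$ contribute at most $Ca^2\sqrt K$.

For the increments of $E_i(\gamma\zeta^{\mathsf T})$, put
$$\chi=(\gamma,\zeta,a)\in\mathbb R^{2J+1},\qquad\Sigma_i=E_i(\chi\chi^{\mathsf T})/E|\chi|^2,\qquad h_i=E\operatorname{tr}(\Sigma_i\log\Sigma_i).$$
Then $a^2\le E|\chi|^2\le18a^2$, $E\operatorname{tr}\Sigma_i=1$ and $\operatorname{tr}\Sigma_i\le69R^2$. Hence $h_0\ge-\log(2J+1)$ and $h_K\le\log(69R^2)$.

For positive semidefinite matrices $A$ and $B$ with the same range, Pinsker's inequality takes the form
$$\|A-B\|_1^2\le2\operatorname{tr}(A+B)\,\operatorname{tr}(A\log A-A\log B-A+B).$$
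It follows from the scalar case by the monotonicity of relative entropy [Lindblad (1975)], applied to the projection onto the positive part of $A-B$ and its complement. Since $\{\Sigma_i\}$ is a martingale of matrices with a common range, the Cauchy–Schwarz inequality gives
$$(E\|\Sigma_{i+1}-\Sigma_i\|_1)^2\le4(h_{i+1}-h_i).$$
Thus $\sum_{i<K}E\|\Sigma_{i+1}-\Sigma_i\|_1\le C\sqrt{K\ell}$.

The matrix $E_i(\gamma\zeta^{\mathsf T})$ is a block of $E_i(\chi\chi^{\mathsf T})$. So the sum of (A.2) is at most $Ca^2\sqrt{K\ell}$. As $E|\gamma-\gamma_i|^2$ is nonincreasing in $i$, the lemma follows. ∎

**Lemma A.2.** *There is a constant $C_0\ge1$ with the following property. Let $U'\subset\mathbb R^J$ be compact, symmetric and convex, of radius at most $2R$, and covered by $\exp D$ balls of radius 2. Let $\theta$ be a random element of $U'$ with $E\theta=0$ and $\operatorname{rms}|\theta|\le\eta$, where $\eta\ge C_0$. Then there are a random variable $S$, generated from $\theta$ and independent noise, and an orthogonal projection $P$ such that*
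$$I(\theta;S)\le CD\ell/\eta^2,\qquad\operatorname{rank}P\le CD,\qquad\operatorname{rms}\big|(I-P)\{\theta-E(\theta\mid S)\}\big|\le\eta/2 .$$

**Proof.** We first construct a Lipschitz estimator for $U'$. Let $\sigma^2=1/(4D)$ and let $\mathcal C$ be a maximal 5-separated subset of $U'$. It has at most $\exp D$ points. For $b\in\mathcal C$ set
$$O_b=\{y:\langle y-b,b'-b\rangle\le|b'-b|^2/4\ \text{ for all }b'\in\mathcal C\}.$$
If $y\in O_b$ and $y'\in O_{b'}$, adding the two defining inequalities gives $|y-y'|\ge|b-b'|/2$. By Kirszbraun's theorem there is a 2-Lipschitz map $\varphi$ on $\mathbb R^J$ that equals $b$ on $O_b$.

A union bound gives $P(b+\sigma Z\notin O_b)\le\exp(D-25D/8)<1/2$. So $|\varphi(b+\sigma Z)-b|$ has median zero, and Gaussian concentration bounds its root mean square by $C\sigma$. Every point of $U'$ is within 5 of $\mathcal C$, whence
$$E|\varphi(x+\sigma Z)-x|^2\le C,\qquad x\in U'. \tag{A.3}$$

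Next let $M=\lfloor\eta^2/C_0^2\rfloor$, $\zeta=\theta/M$ and $a=\eta/M$. Let $\zeta_1,\dots,\zeta_M$ be independent copies of $\zeta$. By convexity, all their partial sums lie in $U'$. Apply Lemma A.1 to
$$g(y)=E\varphi(y+\zeta_2+\dots+\zeta_M).$$
By (A.3) and Jensen's inequality, $E|g(\sigma Z)|^2\le C$. Since $\sigma H=E\{g(\sigma Z)Z^{\mathsf T}\}$, Bessel's inequality gives $\operatorname{tr}(HH^{\mathsf T})\le CD$.

Consider the error $\varphi(\sum_i\zeta_i+\sigma Z)-\sum_i\zeta_i$. Its conditional mean given $\zeta_i$ is $\Gamma(\zeta_i)-(I-H)\zeta_i$ plus a constant. These $M$ conditional means are orthogonal after centering. So (A.3) shows that the total variance of $\Gamma(\zeta)-(I-H)\zeta$ is at most $C/M\le Ca^2/C_0^2$, where $C$ does not depend on $C_0$.

Take $S=(Y_1,\dots,Y_K)$, with $K$ a large multiple of $\ell$, and take $C_0$ large. Then Lemma A.1 gives
$$\operatorname{rms}\big|(I-H)\{\zeta-E(\zeta\mid S)\}\big|\le a/4 .$$
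Let $P$ project onto the span of the left singular vectors of $H$ whose singular values exceed $1/4$. Its rank is at most $CD$, and $(I-P)H$ has operator norm at most $1/4$. Hence $\operatorname{rms}|(I-P)\{\zeta-E(\zeta\mid S)\}|\le a/2$. Finally,
$$I(\theta;S)\le Ka^2/(2\sigma^2)\le CD\ell/\eta^2 .\qquad∎$$

**Proof of Lemma 3.4.** We may assume that $U$ is closed and $\epsilon=1$. Let $U_0\subset U$ be a finite 1-net of $U$. Consider any joint distribution of $(u,Z)$ in which $u\in U_0$ and $Z$ is standard normal. Put $\eta_i=2^{-i}R$, and let $K\le C\ell$ be the first index with $\eta_K<C_0$.

We construct increasing collections of observations $S_i$, conditionally independent of $Z$ given $u$, and increasing orthogonal projections $P_i$. With $u_i=E(u\mid S_i)$, they will satisfy
$$\operatorname{rms}|(I-P_i)(u-u_i)|\le\eta_i,\qquad\operatorname{rank}P_i\le CDi,\qquad I(u;S_i)\le CD\ell/\eta_i^2. \tag{A.4}$$

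Start with $S_0$ trivial and $P_0=0$. For $i<K$, apply Lemma A.2 to
$$\theta=(I-P_i)(u-u_i),\qquad U'=2(I-P_i)U,\qquad\eta=\eta_i .$$
Set $S_{i+1}=(S_i,S)$, and let $P_{i+1}$ project onto the sum of the ranges of $P_i$ and $P$. The first two parts of (A.4) are preserved. So is the third, because $I(u;S\mid S_i)\le I(\theta;S)$ and these bounds grow geometrically in $i$.

Set $Q=P_K$ and $v(u)=(I-Q)E(u_K\mid u)$. Then $|v(u)|\le R$ and $E|(I-Q)u-v(u)|\le C_0$. By conditional independence, (3.2) and (A.4),
$$E\langle v(u),Z\rangle=\sum_{i<K}E\big\langle(I-Q)(u_{i+1}-u_i),E(Z\mid S_{i+1})\big\rangle\le\sum_{i<K}\eta_i\sqrt{2I(u;S_{i+1})}\le C\sqrt D\,\ell^{3/2}.$$
Thus, for every joint distribution of $(u,Z)$, some pair $(Q,v)$ satisfies
$$E\big\{\langle v(u),Z\rangle+\sqrt D\,|(I-Q)u-v(u)|\big\}\le C\sqrt D\,\ell^{3/2}. \tag{A.5}$$

The pairs with $0\le Q\le I$, $\operatorname{tr}Q\le CD\ell$ and $|v|\le R$ form a compact convex set. The left side of (A.5) is continuous and convex on this set, and it is affine in the joint distribution. By the minimax theorem [Fan (1953)], one pair satisfies (A.5) for all joint distributions.

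Let $V=v(U_0)$ for this pair. Taking $u$ constant gives $|(I-Q)u-v(u)|\le C\ell^{3/2}$ on $U_0$, which proves the approximation property. Taking $u$ to maximize $\langle v(u),Z\rangle$ gives $E\max_{v\in V}\langle v,Z\rangle\le C\sqrt D\,\ell^{3/2}$. Since $0\in U$, the set $V$ contains a point $v_0$ with $|v_0|\le C\ell^{3/2}$. By the symmetry of $Z$,
$$w(V)\le|v_0|+2E\max_{v\in V}\langle v,Z\rangle\le C\sqrt D\,\ell^{3/2}.\qquad∎$$
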